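# Rounding Generalized Stationary Points on Compact Submanifolds: Exact Supports and an Equivalence with PosSLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how hard it is to find the zeros of a feasible $\epsilon$-stationary point of an $\ell_1$-regularized problem on a compact submanifold. Riemannian smoothing methods return only generalized $\epsilon$-stationary points, for which sparsity and feasibility hold at two different points. We develop a rounding method that closes this gap without strict complementarity, transversality or surjectivity. It yields the exact sign pattern of a feasible $\epsilon$-stationary point that is at most $\epsilon$ worse than the initial point. It locates that point to within $\delta$ in $\widetilde{\mathcal O}(\epsilon^{-2}+\log\log(1/\delta))$ arithmetic operations. For sparse principal component analysis, the hidden factor is polynomial in the dimension and the norm of the data, and we prove that finding such a support is polynomial-time equivalent to PosSLP. The point itself cannot in general be computed by arithmetic, radicals and eigendecompositions, even when $\epsilon$ is only polynomially small.

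## 1 Introduction

We study the sparse optimization problem
$$
\min_{x\in\mathcal M}\ \varphi(x):=f(x)+\|\mathcal Ax\|_1, \tag{1.1}
$$
where $\mathcal M\subset\mathbb R^N$ is a compact smooth submanifold, $f$ is smooth, and $\mathcal A\in\mathbb R^{m\times N}$ is arbitrary. Examples include compressed modes [3] and sparse principal component analysis (SPCA) [2]. With the penalty weight scaled to one, SPCA reads
$$
\min_{X\in\mathrm{St}(n,r)}\ -\|BX\|^2+\|X\|_1,\qquad \mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=\mathrm{Id}\}. \tag{1.2}
$$

Peng, Wu, Hu and Deng [1] introduced generalized $\epsilon$-stationarity for such problems and attained it by a smoothing gradient method. Their certificate consists of two nearby points. One lies on $\mathcal M$, and the other carries the zeros. They motivate this relaxation by an impossibility theorem [4] for general Lipschitz functions given by an oracle. That theorem does not apply to an explicit problem such as (1.2). Moreover, in Euclidean space with $\mathcal A=\mathrm{Id}$, the proximal gradient method needs no relaxation.

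This raises a question. *Can the two points be merged, and how hard is it to tell which variables a feasible $\epsilon$-stationary point selects?* Thresholding destroys feasibility, and retraction destroys sparsity. The set $\{x\in\mathcal M:(\mathcal Ax)_i=0,\ i\in I\}$ suggested by the small entries may be singular or empty. We answer the question by an algorithm for (1.1) and a matching hardness result for (1.2).

### 1.1 Related works

#### 1.1.1 Complexity of nonsmooth problems on manifolds

Variable smoothing [5] was carried to manifolds in [1, 6], with complexity $\mathcal O(\epsilon^{-3})$. The manifold proximal gradient and proximal linear methods [7, 8] need $\mathcal O(\epsilon^{-2})$ subproblems to make a tangent proximal step small. Si, Deng and Huang [9] recently obtained $\mathcal O(\epsilon^{-2})$ single-loop iterations for a split KKT residual, under a compatibility condition on the manifold and the regularizer.

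These criteria all allow the subgradient to be taken at an infeasible point. A variational argument, as in [10], shows that an approximately stationary point exists nearby. It does not reveal the zeros of that point, and reducing the distance to $\delta$ through these bounds costs a power of $1/\delta$.

#### 1.1.2 Identification of the support

Classical results identify the active set after an unspecified number of iterations, under nondegeneracy [11] or a local error bound [12]. Identification for sparse problems on the Stiefel manifold has recently been studied in [13, 14]. We know of no earlier polynomial operation bound for finding the support of a feasible $\epsilon$-stationary point of (1.2) with controlled objective value.

Our method borrows the fixing of well-separated variables from strongly polynomial linear programming [15, 16]. It also uses Levenberg–Marquardt steps, whose usual fast convergence theory assumes a Lipschitz error bound [17]. We make no such assumption.

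#### 1.1.3 Exact computation

PosSLP, introduced by Allender et al. [18], captures polynomial-time computation with exact arithmetic. To our knowledge, it is not known to lie in NP. It reduces to exact semidefinite programming [20]. Newton's method with a PosSLP oracle was used for branching processes in [19]. Hardness results for sparse PCA such as [21] concern global optimization.

Our lower bound uses the classical encoding of arithmetic by collinearity, due to von Staudt and Mnëv [22]. It also uses a quantitative form of the strong inner product property of Curtis and Shader [23]. The use of Galois theory to exclude exact algorithms follows Bajaj [24].

### 1.2 Main contributions

Theorem 1 rounds a generalized stationary point to the exact sign pattern of a nearby feasible $\epsilon$-stationary point. The key is a dichotomy. Either a regularized Newton step shrinks the small entries rapidly, or its failure lets us fix one more entry as nonzero. Theorem 2 gives the resulting bound from an arbitrary initial point.

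Theorem 3 shows that the support problem for SPCA is polynomial-time equivalent to PosSLP. Theorem 4 shows that the point itself may have no closed form, so the relaxation in [1] is necessary even for SPCA. These are results about complexity: we have not optimized the polynomial factors, and we report no experiments.

### 1.3 Notation

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $I\subset[m]=\{1,\dots,m\}$, the subscript $I$ selects rows or entries. We write $\operatorname{sym}(H)=(H+H^\top)/2$. Logarithms have base two.

## 2 Preliminaries

This section states our assumptions and the computational tools that we use.

### 2.1 Riemannian optimization

Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, and let $\mathcal R$ be a retraction.

**Assumption 1.** Integers $L\ge\max\{m,2\}$ and $q\ge1$ are known such that the following hold for all $x,y\in\mathcal M$ and $v\in T_x\mathcal M$.

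- **A:** We have $\|x\|\le L$ and $\|P_x-P_y\|_2\le L\|x-y\|$. The retraction satisfies $\|\mathcal R_x(v)-x\|\le L\|v\|$ and $\|\mathcal R_x(v)-x-v\|\le L\|v\|^2$.
- **B:** On the convex hull of $\mathcal M$, the gradient $\nabla f$ is bounded by $L$ and is $L$-Lipschitz. Also, $\|\mathcal Au\|_1\le L\|u\|$ for all $u$.
- **C:** If $I\subset[m]$, $0<d\le1/2$ and $\|\mathcal A_Ix\|\le d^{2^q}$, then some $\bar x\in\mathcal M$ satisfies $\mathcal A_I\bar x=0$ and $\|\bar x-x\|\le d$.

**Remark 1.** Part C is not a regularity condition. By the Łojasiewicz inequality [25], it holds for some $q$ on every compact real-analytic or semialgebraic submanifold. The Hölder exponent is $2^{-q}$, whereas our bounds are linear in $q$.

### 2.2 Exact arithmetic

An *operation* is an exact addition, subtraction, multiplication, division or comparison, or an evaluation of $\nabla f$, $P_x$ or $\mathcal R_x$. The problem PosSLP asks whether a straight-line program over $+,-,\times$, starting from $1$, computes a positive integer. We use three known facts.

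- **(F1)** A convex quadratic program with rational data can be solved exactly in polynomial time [26].
- **(F2)** On binary inputs, a polynomial-time algorithm with unit-cost arithmetic and comparisons, and without irrational constants, can be simulated in polynomial time with a PosSLP oracle [18].
- **(F3)** Consider a formula over $\mathbb R$ with one free variable and two quantifier blocks of $N$ variables each. Suppose its polynomials have degree at most two and integer coefficients of bit size at most $b$. Then it has a quantifier-free equivalent whose integer coefficients have bit size $b\,2^{\mathcal O(N^2)}$ [27, Theorem 14.16].

For $\|s\|_\infty\le1$, define the *complementarity gap*
$$
\Gamma(z,s)=\|z\|_1-\langle s,z\rangle\ge0 .
$$
It vanishes exactly when $s\in\partial\|\cdot\|_1(z)$, and it satisfies $|\Gamma(z,s)-\Gamma(z',s)|\le2\|z-z'\|_1$.

The cost in the next lemma depends only on a relative accuracy. This lets us apply it at extremely small scales.

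**Lemma 1.** Let $\emptyset\ne I\subset[m]$, $z\in\mathbb R^I$, $J\in\mathbb R^{I\times N}$, $g\in\mathbb R^N$, $u^0\in[-1,1]^I$ and $t,\theta>0$. Put
$$
\psi(u)=\langle z,u\rangle-\tfrac t2\|g+J^\top u\|^2,
$$
and suppose that a bound $M\ge\max\{\theta,\ \|z\|_1+t(\|g\|+\|J\|_2)^2\}$ is known. With $\operatorname{poly}(m,N,\log(2M/\theta))$ operations, one can find $u\in[-1,1]^I$ and $v=-t(g+J^\top u)$ such that
$$
\psi(u)\ge\psi(u^0),\qquad \Gamma(z+Jv,u)\le\theta .
$$

*Proof.* We have $\nabla\psi(u)=z+Jv$. Moving from $u$ toward $\operatorname{sign}(z+Jv)$ by a fraction $\alpha\in[0,1]$ increases $\psi$ by at least $\alpha\Gamma(z+Jv,u)-2mM\alpha^2$. Taking $\alpha=\theta/(4mM)$, we see that it suffices to maximize $\psi/M$ over the cube to accuracy $\theta'=\theta^2/(8mM^2)$.

Up to a constant, $\psi(u)/M=c^\top u-\frac12u^\top Hu$, where $H\succeq0$ and all entries of $c,H$ lie in $[-1,1]$. Let $\vartheta$ be the largest power of two not exceeding $\theta'/(4m^2)$. Use bisection to round these entries symmetrically to multiples of $\vartheta$. Add $m\vartheta\,\mathrm{Id}$ to the rounded $H$.

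The new function is concave and differs from the old one by at most $2m^2\vartheta$ on the cube. Maximize it by (F1), and return the better of this maximizer and $u^0$. ∎

**Lemma 2.** If $\|B\|\le T$ for an integer $T\ge1$, then (1.2) satisfies Assumption 1 with $N=m=nr$, $L=2nrT^2$ and $q=\mathcal O(N^2)$. The gradient, the projector and a retraction can be evaluated by polynomially many arithmetic operations.

*Proof.* Part B is immediate. The formula $P_XU=U-X\operatorname{sym}(X^\top U)$ gives $\|P_X-P_Y\|_2\le2\|X-Y\|$. We use the Cayley retraction [28],
$$
\mathcal R_X(V)=X+(\mathrm{Id}-W/2)^{-1}V,\qquad W=FX^\top-XF^\top,\quad F=V-\tfrac12XX^\top V .
$$
Since $W$ is skew-symmetric and $\|W\|\le2\|V\|$, both retraction bounds hold with constant one.

For part C, fix $I$ and an integer $j\ge1$. Let $E_j$ be the set of $u\in\mathbb R$ for which
$$
\exists X\in\mathrm{St}(n,r)\ \ \forall Y\in\mathrm{St}(n,r):\quad \|X_I\|^2\le u\ \text{ and }\ \big(Y_I=0\Rightarrow4^j\|X-Y\|^2\ge1\big).
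$$
By compactness, $E_j$ is empty or equals $[u_j,\infty)$ with $u_j>0$. In the second case, (F3) shows that $u_j$ is a root of a nonzero integer polynomial of bit size at most $j2^{cN^2}$, for an absolute integer $c$. Cauchy's bound gives $u_j>2^{-j2^q}$ with $q=cN^2+1$.

Given $d\le1/2$, take $j=\lceil\log(1/d)\rceil$, so that $2^{-j}\le d\le2^{-j/2}$. If $\|X_I\|\le d^{2^q}$, then $\|X_I\|^2\notin E_j$. Hence some feasible $Y$ with $Y_I=0$ lies within $d$ of $X$. ∎

## 3 Stationary points

For $x\in\mathcal M$ and $s\in[-1,1]^m$, define the *residual*
$$
\varrho(x,s)=\|P_x(\nabla f(x)+\mathcal A^\top s)\|.
$$
Assumption 1 gives
$$
\begin{gathered}
|\varphi(x)-\varphi(y)|\le2L\|x-y\|\le4L^2,\qquad |\varrho(x,s)-\varrho(y,s)|\le3L^2\|x-y\|,\\
|\varrho(x,s)-\varrho(x,s')|\le\|P_x\mathcal A^\top(s-s')\|\le L\|s-s'\|_\infty .
\end{gathered}\tag{3.1}
$$

**Definition 1.** A point $x\in\mathcal M$ is *$\epsilon$-stationary* if $\varrho(x,s)\le\epsilon$ for some $s\in\partial\|\cdot\|_1(\mathcal Ax)$. It is *$\epsilon$-admissible* for $x^0\in\mathcal M$ if, in addition, $\varphi(x)\le\varphi(x^0)+\epsilon$.

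**Definition 2** ([1]). A point $y\in\mathbb R^N$ is *generalized $\epsilon$-stationary* if there are $x\in\mathcal M$ and $s\in\partial\|\cdot\|_1(\mathcal Ay)$ with
$$
\|x-y\|\le\epsilon,\qquad \|P_x(\nabla f(y)+\mathcal A^\top s)\|\le\epsilon .
$$

**Remark 2.** Without a condition on the objective value, our question has a useless answer: go uphill. Take any $s\in\partial\|\cdot\|_1(\mathcal Ax)$ and put $v=P_x(\nabla f(x)+\mathcal A^\top s)/(6L^3)$. Convexity of the norm and Assumption 1 give
$$
\varphi(\mathcal R_x(v))\ge\varphi(x)+\varrho(x,s)^2/(12L^3).
$$
Thus subgradient *ascent* finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ steps. This is why we ask for admissible points.

For $\epsilon\in(0,1]$, set
$$
\eta=\frac{\epsilon}{25L},\qquad \kappa=\frac{\eta}{100L^2},\qquad \chi=\kappa^{9m+2}.
$$
The input of our rounding method is a pair $(x,s)\in\mathcal M\times[-1,1]^m$ with
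$$
\varrho(x,s)\le\epsilon/2,\qquad\Gamma(\mathcal Ax,s)\le\kappa^2. \tag{3.2}
$$

**Lemma 3.** Suppose that $\nabla f$ is $L$-Lipschitz on $\mathbb R^N$. If $(x,s)$ certifies a generalized $\epsilon'$-stationary point $y$ with $\epsilon'=\kappa^2/(2L)$, then (3.2) holds.

*Proof.* We have $\varrho(x,s)\le(1+L)\epsilon'$ and $\Gamma(\mathcal Ax,s)\le2\|\mathcal A(x-y)\|_1\le2L\epsilon'$. ∎

## 4 Riemannian rounding framework

Assumption 1 holds throughout this section. The method maintains a pair $(x,s)$, a set $I\subset[m]$ of undecided indices, and a level $\tau>0$. At the current point we write
$$
z=\mathcal A_Ix,\qquad J=\mathcal A_IP_x .
$$
A superscript $+$ denotes a value after an update.

### 4.1 Three elementary updates

The first update reduces the gap at a prescribed cost in the residual.

**Prox$(\sigma,\xi)$.** Apply Lemma 1 with $g=-J^\top s_I$, $u^0=s_I$, $t=2\sigma/\xi^2$ and $\theta=\chi\sigma$. Replace $s_I$ by $u$ and $x$ by $\mathcal R_x(v)$.

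**Lemma 4.** If $\Gamma(z,s_I)\le\sigma$, then Prox$(\sigma,\xi)$ satisfies
$$
\varrho(x,s^+)\le\varrho(x,s)+\xi,\qquad\|v\|\le2\sigma/\xi,\qquad\|z^+-z-Jv\|_1\le L^2\|v\|^2,
$$
$$
\Gamma(z^+,s_I^+)\le(\chi+8L^2\sigma/\xi^2)\,\sigma .
$$

*Proof.* The inequality $\psi(u)\ge\psi(s_I)$ gives
$$
\tfrac t2\|J^\top(u-s_I)\|^2\le\langle z,u-s_I\rangle\le\Gamma(z,s_I)\le\sigma .
$$
Hence $\|J^\top(u-s_I)\|\le\xi$, which proves the first two bounds. The vector $v$ is tangent, so the third follows from Assumption 1. Finally, $\Gamma(z^+,u)\le\chi\sigma+2L^2\|v\|^2$. ∎

The second update is a Levenberg–Marquardt step for the equation $\mathcal A_Ix=0$.

**LM$(\omega)$.** Put $v=-J^\top(JJ^\top+\omega^4\mathrm{Id})^{-1}z$ and replace $x$ by $\mathcal R_x(v)$. The step *succeeds* if $\|z^+\|\le\omega\|z\|$, and *fails* otherwise.

**Lemma 5.** Let $0<\omega\le\kappa$, $\tau\le1$ and $\|z\|\le\omega^8\tau$. Then $\|x^+-x\|\le L\omega^6\tau$ and $\|z^+\|\le2\|z\|$. If the step fails, then
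$$
\|(J^+)^\top z^+\|\le2\kappa\|z^+\|. \tag{4.1}
$$

*Proof.* The vector $v$ minimizes $\|z+Jv\|^2+\omega^4\|v\|^2$. With $\hat z=z+Jv$, we get
$$
\|\hat z\|\le\|z\|,\qquad\|v\|\le\omega^{-2}\|z\|,\qquad\|J^\top\hat z\|=\omega^4\|v\|\le\omega^2\|z\| .
$$
Also, $\|z^+-\hat z\|\le L^2\|v\|^2\le L^2\omega^4\|z\|$. These estimates prove the first two claims. If $\|z\|<\|z^+\|/\omega$, then
$$
\begin{aligned}
\|(J^+)^\top z^+\|&\le\|J^\top\hat z\|+L\|z^+-\hat z\|+L^2\|x^+-x\|\,\|z^+\|\\
&\le(\omega+L^3\omega^3+L^3\omega^6)\|z^+\|\le2\kappa\|z^+\| .
\end{aligned}
$$
This is (4.1). ∎

The third update fixes the signs of the entries above a gap in magnitude.

**Split$(\nu)$.** Choose $\tau\in\{\kappa^{9j}\nu:0\le j\le m\}$ such that no $|z_i|$ lies in $[\kappa^9\tau,\tau)$. For each $i\in I$ with $|z_i|\ge\tau$, set $s_i=\operatorname{sign}z_i$ and remove $i$ from $I$.

**Lemma 6.** Such a level $\tau$ exists, and $\|\mathcal A_{I^+}x\|\le\kappa^8\tau$. If $\Gamma(z,s_I)\le\kappa^{9m+1}\nu$, then the residual increases by at most $\eta$.

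*Proof.* There are $m+1$ disjoint intervals and at most $m$ entries, so one interval contains no entry. The remaining entries have norm at most $\sqrt m\,\kappa^9\tau\le\kappa^8\tau$. For a removed index,
$$
|s_i-\operatorname{sign}z_i|=\frac{|z_i|-s_iz_i}{|z_i|}\le\frac{\Gamma(z,s_I)}\tau\le\kappa .
$$
Now use (3.1) and $L\kappa\le\eta$. ∎

### 4.2 Riemannian rounding method with epochs

Each epoch tries to drive all undecided entries to zero. If it fails, then (4.1) says that no tangent step of comparable size can remove them. A proximal update therefore leaves an entry large enough to be fixed.

**Algorithm 1.** Riemannian rounding method with epochs for (1.1).

**Input:** a pair $(x,s)$ satisfying (3.2), and $\delta\in(0,1]$.

1. Set $I=[m]$. For $j=0,1,\dots$, as long as $4^{-j}\kappa^2>\chi^2$, apply Prox$(4^{-j}\kappa^2,2^{-j}\eta)$. Then apply Split$(\chi)$.
2. Start an epoch with $d=\kappa\tau\delta$. For $j=0,1,\dots$:
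   - if $\|z\|\le d^{2^q}$, **return** $(x,s,I)$;
   - apply LM$(\omega_j)$ with $\omega_j=\kappa^{2^{\lfloor j/8\rfloor}}$, and go to step 3 if it fails.
3. Apply Prox$(2\|z\|_1,\eta)$. At the new point, apply Split$(\|z\|_\infty)$. Go to step 2.

**Theorem 1.** Suppose that Assumption 1 holds. Started at $x^{\rm in}$, Algorithm 1 stops after at most $m+1$ epochs. There is an $\epsilon$-stationary point $\bar x\in\mathcal M$ such that the output satisfies
$$
\|\bar x-x\|\le\delta,\qquad\|\bar x-x^{\rm in}\|\le\kappa,\qquad \mathcal A_I\bar x=0,\qquad\operatorname{sign}(\mathcal A\bar x)_i=s_i\ne0\quad(i\notin I).
$$
The method takes $\mathcal O\big(m^2q+m\log\log\frac1{\kappa\delta}\big)$ LM steps. All Prox and Split updates together take $\operatorname{poly}(m,N,\log(L/\epsilon))$ operations.

*Proof.* We show that every epoch starts with
$$
\tau\le\chi,\qquad\|z\|\le\kappa^8\tau,\qquad |s_i|=1\ \text{ and }\ s_i(\mathcal Ax)_i\ge\tau\quad(i\notin I). \tag{4.2}
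$$

*Initialization.* In step 1, we have $\chi+8L^2\sigma/\xi^2=\chi+8L^2\kappa^2/\eta^2\le1/4$. By Lemma 4 and induction, the gap after $j$ updates is at most $4^{-j}\kappa^2$. The point moves by at most $4L\kappa^2/\eta\le\kappa/2$ in total, and the changes of $s$ add at most $2\eta$ to the residual. The final gap is at most $\chi^2\le\kappa^{9m+1}\chi$. Lemma 6 now gives (4.2), at a further cost of $\eta$.

*The LM steps of an epoch.* Assume (4.2). After $j$ successful steps,
$$
\|z\|\le\kappa^8\tau\prod_{i<j}\omega_i\le\omega_j^8\tau .
$$
Thus Lemma 5 applies to every step. Together, these steps move the point by at most $L\tau\sum_j\omega_j^6\le16L\kappa^6\tau$.

*A failure fixes an index.* On entering step 3, we have
$$
0<\|z\|\le2\kappa^8\tau,\qquad \|J^\top z\|\le2\kappa\|z\|.
$$
The parameter $\sigma=2\|z\|_1$ bounds the gap and satisfies $\sigma\le2\sqrt m\,\|z\|\le\kappa^7\tau$. Lemma 4 gives $\|v\|\le4L\|z\|/\eta$. Consequently,
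$$
\langle z,z+Jv\rangle\ge(1-8L\kappa/\eta)\|z\|^2\ge\tfrac34\|z\|^2,\qquad L^2\|v\|^2\le\kappa^{-2}\|z\|^2\le\tfrac14\|z\| .
$$
It follows that $\|z^+\|\ge\|z\|/2$. For $\nu=\|z^+\|_\infty$, we obtain
$$
\nu\ge\frac{\|z\|}{2\sqrt m}\ge\frac\sigma{4m}. \tag{4.3}
$$
Moreover, $8L^2\sigma/\eta^2\le\sigma/\kappa^2\le\chi$. Lemma 4 therefore yields
$$
\Gamma(z^+,s_I^+)\le2\chi\sigma\le8m\chi\nu\le\kappa^{9m+1}\nu .
$$
So Lemma 6 applies, and Split$(\nu)$ removes at least the index of a largest entry.

The Prox update moves the point by at most $2L\sigma/\eta\le\kappa^6\tau$. The whole epoch thus moves it by at most $\kappa^5\tau$, and each entry of $\mathcal Ax$ changes by at most $L\kappa^5\tau$. Hence $\nu\le\tau/2$, while every previously fixed index satisfies $s_i(\mathcal Ax)_i\ge\tau/2$ throughout the epoch. The new level is at most $\nu$, so (4.2) is restored and the level is at least halved. Since the stopping test holds when $I$ is empty, there are at most $m$ failures.

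*Operation count.* Step $j$ of an epoch is taken only if $d^{2^q}<\|z\|\le\omega_j$. An epoch therefore has at most $8(q+1+\log\log(1/d))$ LM steps.

A failed step ends with $\|z^+\|>\omega_j\|z\|>d^{2^{q+1}}$. By (4.3) and $d\le\chi\delta$, the next value $d'$ satisfies
$$
d'\ge\kappa^{9m+1}\nu\delta\ge\chi\delta\,d^{2^{q+1}}\ge d^{2^{q+2}} .
$$
Thus $\log\log(1/d)$ grows by at most $q+2$ per epoch. Initially $d\ge\chi^2\delta$. This proves the bound on the number of LM steps.

Step 1 has $\mathcal O(m\log(1/\kappa))$ Prox updates. For these, Lemma 1 applies with $M=2L^2$ and $\theta\ge\chi^3$. In step 3, it applies with $M=\sigma/\kappa^2$ and $\theta=\chi\sigma$, so $\sigma$ cancels from $M/\theta$. In both cases $\log(M/\theta)=\mathcal O(m\log(1/\kappa))$.

*The output.* At termination, Assumption 1C gives $\bar x\in\mathcal M$ with $\mathcal A_I\bar x=0$ and $\|\bar x-x\|\le d\le\min\{\delta,\kappa\tau\}$. For $i\notin I$,
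$$
s_i(\mathcal A\bar x)_i\ge\tau/2-L\kappa\tau>0 .
$$
Hence $s\in\partial\|\cdot\|_1(\mathcal A\bar x)$. The total movement, including the passage to $\bar x$, is at most $\kappa/2+2\kappa^5\chi+\kappa\chi\le\kappa$. By (3.1),
$$
\varrho(\bar x,s)\le\epsilon/2+(3+2m)\eta+3L^2\kappa\le\epsilon .
$$
So $\bar x$ is $\epsilon$-stationary. ∎

### 4.3 Rounding from an arbitrary initial point

By Lemma 3, a generalized stationary point from [1] can serve as the input of Algorithm 1. A better dependence on $\epsilon$ comes from the proximal linear method [7, 8]. We include its standard analysis because our subproblems are solved inexactly.

**Algorithm 2.** Proximal linear method followed by rounding for (1.1).

**Input:** $x=x^0\in\mathcal M$ and $\epsilon,\delta\in(0,1]$.

1. Apply Lemma 1 with $z=\mathcal Ax$, $J=\mathcal AP_x$, $g=P_x\nabla f(x)$, $u^0=0$, $t=1/(6L^3)$ and $\theta=\kappa^2/2$. Replace $x$ by $\mathcal R_x(v)$.
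2. If $\|v\|>\kappa/(2L)$, go to step 1. Otherwise run Algorithm 1 on $(x,u)$.

**Theorem 2.** Suppose that Assumption 1 holds. Algorithm 2 returns the exact sign vector of $\mathcal A\bar x$ and a point of $\mathcal M$ within $\delta$ of $\bar x$, where $\bar x$ is $\epsilon$-admissible for $x^0$. The number of operations is at most
$$
\operatorname{poly}\big(N,L,\log(2/\epsilon)\big)\cdot\big(\epsilon^{-2}+q+\log\log(4/\delta)\big).
$$

*Proof.* Lemma 1 gives $\|z+Jv\|_1\le\|z\|_1+\langle J^\top u,v\rangle+\theta$. By Assumption 1,
$$
\varphi(x^+)\le f(x)+\langle g,v\rangle+\|z+Jv\|_1+3L^3\|v\|^2\le\varphi(x)-3L^3\|v\|^2+\kappa^2/2 .
$$
Every step except the last decreases $\varphi$ by at least $\kappa^2$. There are therefore at most $1+4L^2/\kappa^2$ steps, each with $M=2L^2$ in Lemma 1. At the last step,
$$
\varrho(x^+,u)\le\|v\|/t+3L^3\|v\|\le\epsilon/2,\qquad\Gamma(\mathcal Ax^+,u)\le\theta+2L^2\|v\|^2\le\kappa^2 .
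$$
Theorem 1 applies, and $\varphi(\bar x)\le\varphi(x^0)+\kappa^2/2+2L\kappa\le\varphi(x^0)+\epsilon$. ∎

## 5 Sparse principal component analysis

We now turn to the Turing model and consider the following search problem.

**SPCA-Support.** The input consists of a rational matrix $B$, a rational $X^0\in\mathrm{St}(n,r)$, and an integer $T\ge\max\{1,\|B\|\}$ written in unary. The task is to return the support of some point of (1.2) that is $(1/T)$-admissible for $X^0$.

The unary encoding means that the norm of the data and the inverse tolerance are polynomially bounded. This is the regime in which first-order methods take polynomially many steps.

**Theorem 3.** SPCA-Support can be solved in polynomial time with a PosSLP oracle. Conversely, PosSLP can be solved in polynomial time with one call to SPCA-Support, using $X^0=\binom{\mathrm{Id}}{0}$.

**Theorem 4.** For each prime $p\ge5$, there is an instance with $n=\mathcal O(\log^2p)$ and $T=(\log p)^{\mathcal O(1)}$ with the following property. No $(1/T)$-admissible point can be obtained from rational numbers by finitely many arithmetic operations, radicals, and extractions of roots of polynomials of degree less than $p$.

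The operations in Theorem 4 cover soft thresholding, QR and Cayley retractions, and eigendecompositions of order less than $p$. For large $p$, they therefore cover the polar retraction as well.

Both lower bounds come from one construction. Its estimates must be polynomial, because it has to control every admissible point at a polynomially small tolerance.

### 5.1 Stable circuits

Fix $w_0=-1$ and $w_1=1$. A *circuit* of size $k\ge4$ assigns to each $c\in\{2,\dots,k\}$ a *gate* $(a,b,l)\in\{0,\dots,k\}^3$ with $l\ge2$. The gate imposes the equation
$$
\Phi_c(w):=w_c-\frac{1-w_l}2\,w_a-\frac{1+w_l}2\,w_b=0 . \tag{5.1}
$$
Gates $2$ and $3$ are always $(1,0,2)$ and $(2,1,2)$. They force $w_2=0$ and $w_3=1/2$.

Let $\Phi'(w)$ be the Jacobian with respect to $w_2,\dots,w_k$. A solution $w$ is *stable* if $|w_c|\le1/2$ for all $c\ge2$, and
$$
\|\dot w\|_\infty\le10k\,\|\Phi'(w)\dot w\|_\infty\quad\text{for every }\dot w .
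$$

The gate $(1,0,i)$ computes $-w_i$, and $(i,j,2)$ computes $(w_i+w_j)/2$. If gate $j'$ negates $w_j$, then $(j',j,i)$ computes $w_iw_j$. These three operations preserve $[-1/2,1/2]$ and are $1$-Lipschitz there in the maximum norm.

**Lemma 7.**

1. From a straight-line program, one can build in polynomial time a circuit with a unique solution. This solution is stable, and $w_k$ has the sign of the program's output. One can also arrange that $|w_k|\le2^{-k/2}$ and that $k$ exceeds any fixed constant.
2. For each prime $p\ge5$, there is a circuit of size $\mathcal O(\log p)$ that has a stable solution with $w_k=0$. Every solution of this circuit satisfies $2w_4^p-4w_4+1=0$.

*Proof.* For part 1, represent each integer in the program as a quotient $a/d$ of circuit values with $d>0$. Start from $1=w_3/w_3$. Products and negatives are immediate, and sums use
$$
\frac ad+\frac{a'}{d'}=\frac{(ad'+a'd)/2}{(dd'+0)/2}.
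$$
Finally, halve the last numerator until these halvings make up at least half of the circuit. The gates determine the solution successively.

Put $e=\Phi'(w)\dot w$. Then $\dot w_2=e_2/2$. At a product gate, substituting $\dot w_{j'}=-\dot w_j+e_{j'}$ gives
$$
\dot w_c=w_i\dot w_j+w_j\dot w_i+\tfrac{1-w_i}2e_{j'}+e_c .
$$
Thus $|\dot w_c|\le\max_{i<c}|\dot w_i|+2\|e\|_\infty$. The same bound holds at negations and averages. Hence $\|\dot w\|_\infty\le2k\|e\|_\infty$.

For part 2, compute $w_{k-1}=w_4^p$ by squaring and multiplying. Let gate $4$ average $w_3$ and $w_{k-1}$, and let gate $k$ average $w_2$ with itself. This gives the stated equation, which has a root in $(0,1/2)$.

At this root, the preceding induction gives $|\dot w_c|\le|\dot w_4|+2k\|e\|_\infty$ for $c>4$. Gate $4$ then gives $|\dot w_4|\le\frac12|\dot w_4|+(k+2)\|e\|_\infty$. Stability follows. ∎

### 5.2 A matrix with orthogonal columns

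Given a stable solution $w$, we construct a matrix $Y$ with $r=\mathcal O(k)$ columns and $\mathcal O(k^2)$ rows. Columns $1,2,3$ are *base columns*, and the others are *witnesses*. All entries not specified below are zero.

**Core rows.** A row with *label* $(i,j)$ has base entries $(1,\,2+w_i,\,2+w_j)$. For $0\le i\le k$, there is a *variable row* $\mathsf v_i$ with label $(i,i)$. For each gate $c$ with triple $(a,b,l)$, there are three *gate rows*. Their labels are $(0,a)$, $(1,b)$, $(l,c)$, and their *weights* are $\frac{1-w_l}2$, $\frac{1+w_l}2$, $-1$.

**Witnesses.** Each witness is *tied* to certain base columns, as follows.

| Witness | Nonzero entries in core rows | Tied to |
|---|---|---|
| variable witness, $1\le i\le k$ | $2+w_i$ in $\mathsf v_0$, and $-1$ in $\mathsf v_i$ | 2, 3 |
| first copy of a gate row labelled $(i,j)$ | $1$ in that row, and $-1$ in $\mathsf v_i$ | 1, 2 |
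| second copy of that gate row | $1$ in that row, and $-1$ in $\mathsf v_j$ | 1, 3 |
| gate witness, $2\le c\le k$ | the weights, in the three rows of gate $c$ | 1, 2, 3 |
| output column $r$ | $1$ in $\mathsf v_2$, and $-1$ in $\mathsf v_k$ | 1 |

By (5.1), tied columns are orthogonal on the core rows. The remaining rows make all other pairs orthogonal.

**Output rows.** Columns $2$ and $r$ have core inner product $-w_k$. Add two rows $\mathsf o_+$ and $\mathsf o_-$, each with entry $1$ in column $2$. Their entries in column $r$ are $\max\{w_k,0\}$ and $\min\{w_k,0\}$, respectively. We call these last two positions the *output positions*.

**Slack rows.** For every other untied pair $i<j$, let $\theta_{ij}$ be its core inner product, so that $|\theta_{ij}|\le36k$. Add two rows with entries $(1,-40k)$ and $(1,\,40k-\theta_{ij})$ in columns $(i,j)$.

The columns of $Y$ are now pairwise orthogonal. Let $\Omega$ be the support of $Y$ without the output positions. The entries in $\Omega$ have magnitudes in $[1/4,76k]$.

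**Lemma 8.** For every symmetric matrix $H$ with zero diagonal,
$$
\|H\|_\infty\le k^{\mathcal O(1)}\alpha,\qquad\text{where }\alpha=\max\{\|(YH)_\Omega\|_\infty,\ |H_{2r}|\}.
$$

*Proof.* Write $\approx$ for equality up to an error $k^{\mathcal O(1)}\alpha$. In a slack row for $i<j$, the entry of $YH$ in column $j$ equals $H_{ij}$. So all untied entries of $H$ have magnitude at most $\alpha$. After setting them to zero, we still have $(YH)_\Omega\approx0$.

For a witness $j$, let $h_j=(H_{1j},H_{2j},H_{3j})$. Let $p_i\in\mathbb R^3$ hold the base entries of core row $i$. Then
$$
\langle p_i,h_j\rangle\approx0\ \text{ whenever }Y_{ij}\ne0,\qquad\sum_{j>3}Y_{ij}h_j\approx0 . \tag{5.2}
$$
The first coordinate of $p_i$ is one. It therefore suffices to bound the second and third coordinates of each $h_j$. Both are zero for the output column.

The first relation in (5.2) gives $h^{(2)}+h^{(3)}\approx0$ for a variable witness. For the witness of gate $c$, put $\gamma_c=h^{(3)}$. Subtracting the relations for its first two rows gives $h^{(2)}\approx\frac{w_a-w_b}2\gamma_c$.

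At a gate row of weight $\pi$, the second relation in (5.2) gives
$$
h^{(2)}_{\text{first copy}}\approx-\pi\,\tfrac{w_a-w_b}2\,\gamma_c,\qquad h^{(3)}_{\text{second copy}}\approx-\pi\gamma_c . \tag{5.3}
$$
Now take the second relation at $\mathsf v_i$ with $i\ge2$, and add its second and third coordinates. The variable witness cancels. Writing $(a,b,l)$ for the triple of gate $c$, we obtain from (5.3)
$$
\sum_c\gamma_c\Big(\mathbf 1_{c=i}-\tfrac{1-w_l}2\mathbf 1_{a=i}-\tfrac{1+w_l}2\mathbf 1_{b=i}+\tfrac{w_a-w_b}2\mathbf 1_{l=i}\Big)\approx0 .
$$
This says that $\Phi'(w)^\top\gamma\approx0$. Stability gives $\gamma\approx0$, which bounds the gate witnesses and, by (5.3), the copies. The second relation at $\mathsf v_1,\dots,\mathsf v_k$ then bounds the variable witnesses. ∎

**Lemma 9.** Let $\widetilde Y$ have pairwise orthogonal columns, with $\|\widetilde Y-Y\|_\infty\le1/10$. Suppose that it vanishes outside $\Omega$ and the output positions, where its entries are $\tilde y_\pm$. Then (5.1) has a solution $\tilde w$ in the field generated by the entries of $\widetilde Y$. Moreover,
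$$
c_+\tilde y_++c_-\tilde y_-=\tilde w_k \tag{5.4}
$$
for some numbers $c_\pm$ lying between two positive absolute constants.

*Proof.* Divide the base entries of each core row by the first one, obtaining $(1,u,v)$. Write $(u_i,v_i)$ for the pair of $\mathsf v_i$. Closeness to $Y$ gives $u_0,v_0>0$ and $u_1-u_0\ge1$.

Tied columns overlap only in core rows. Hence each witness other than column $r$ forces the minor on its core rows and tied columns to vanish. The variable witnesses give $v_i=(v_0/u_0)u_i$. The copies show that a gate row labelled $(i,j)$ has the pair $(u_i,v_j)$. The gate witness shows that the three pairs of its gate are collinear.

Put $\tilde w_i=2(u_i-u_0)/(u_1-u_0)-1$. After an affine change of each coordinate, the three collinear points become
$$
(-1,\tilde w_a),\qquad(1,\tilde w_b),\qquad(\tilde w_l,\tilde w_c).
$$
Their collinearity is (5.1). In particular, $\tilde w_2=0$.

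Let $\pi=\widetilde Y_{\mathsf v_2,1}\widetilde Y_{\mathsf v_2,r}$. Orthogonality of column $r$ to columns $1$ and $2$ gives
$$
\widetilde Y_{\mathsf o_+,2}\,\tilde y_++\widetilde Y_{\mathsf o_-,2}\,\tilde y_-=\pi(u_k-u_2)=\tfrac12\pi(u_1-u_0)\tilde w_k .
$$
Dividing by the coefficient of $\tilde w_k$ proves (5.4). ∎

### 5.3 The sparse PCA instance

Let $n$ be $r$ plus the number of rows of $Y$. Fix an absolute integer $c_0$ such that $K=k^{c_0}$ is at least $1000$, $n$, $76k$ and the factor in Lemma 8. Set
$$
\lambda=K^8,\qquad\beta=K^{-10},\qquad\zeta=K^{-13},\qquad\epsilon=K^{-23}.
$$
Define $Z$ to be $\operatorname{sign}Y$ on $\Omega$, to be $\pm(1-\zeta)$ at $(\mathsf o_\pm,r)$, and to be zero elsewhere. This matrix does not depend on the sign of $w_k$. Let
$$
X^*=\begin{pmatrix}D\\\beta Y\end{pmatrix},\qquad S^*=\begin{pmatrix}\mathrm{Id}+F\\Z\end{pmatrix},\qquad D=(\mathrm{Id}-\beta^2Y^\top Y)^{1/2},
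$$
where $F$ is the off-diagonal part of $-\beta D^{-1}Y^\top Z$.

Since $\|Y\|\le K^2$, the matrix $D$ is diagonal with entries in $[1/2,1]$. Also,
$$
X^*\in\mathrm{St}(n,r),\qquad \|X^*-X^0\|\le2K^{-8},\qquad \|F\|_\infty\le1/2,
$$
where $X^0=\binom{\mathrm{Id}}0$. By the choice of $F$, the matrix $\Sigma=X^{*\top}S^*$ is diagonal. Put
$$
U=S^*-X^*\Sigma,\qquad B^*=\sqrt\lambda\,\Big(X^*+\frac U{2\lambda}\Big)^{\!\top},\qquad C=B^{*\top}B^* .
$$
Then $X^{*\top}U=0$ and $\|U\|,\|\Sigma\|\le\|S^*\|\le K$. Direct calculation gives
$$
\|C-\lambda X^*X^{*\top}\|_2\le2K,\qquad S^*-2CX^*+X^*\Lambda^*=0,\quad\Lambda^*=2\lambda\,\mathrm{Id}-\Sigma . \tag{5.5}
$$
The instance consists of $X^0$, $T=1/\epsilon$, and any rational matrix $B$ with $\|B-B^*\|\le K^{-30}$.

**Proposition 1.** Suppose that $|w_k|\le\epsilon^2$, and let $X$ be $\epsilon$-admissible for this instance. After a signed permutation of its columns, the top $r\times r$ block of $X$ is diagonal. Its bottom block is $\beta\widetilde Y$, where $\widetilde Y$ satisfies the hypotheses of Lemma 9. Furthermore,
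$$
\tilde y_+\ge0\ge\tilde y_-,\qquad\tilde y_+\tilde y_-=0 .
$$

*Proof.* Let $\varphi^*$ be the objective with data $B^*$. Since $\|B^*\|\le K^5$, we have $\|B^\top B-C\|\le3K^{-25}$. Hence $\varphi^*(X)\le\varphi^*(X^0)+3\epsilon$, and some $S\in\partial\|\cdot\|_1(X)$ satisfies
$$
G:=S-2CX+X\Lambda,\qquad\Lambda=\operatorname{sym}\big(X^\top(2CX-S)\big),\qquad\|G\|\le2\epsilon . \tag{5.6}
$$
These properties are invariant under signed column permutations. Write
$$
Q=X^{*\top}X,\qquad V=X-X^*Q,\qquad \Delta=X-X^*.
$$

*Step 1: the value condition gives $\|\Delta\|\le3K^{-3}$.* We have $Q^\top Q+V^\top V=\mathrm{Id}$, and therefore
$$
\varphi^*(X)+\lambda r=\lambda\|V\|^2-\langle UQ,V\rangle-\frac{\|U^\top V\|^2}{4\lambda}+\|X\|_1 .
$$
The right side is at least $\frac\lambda2\|V\|^2-K^2/\lambda+\|X\|_1$. At $X^0$, it is at most $r+4K^{-8}+2K^{-7}$. Thus
$$
\tfrac\lambda2\|V\|^2+(\|X\|_1-r)\le2K^{-6}, \tag{5.7}
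$$
and both terms on the left are nonnegative.

A unit vector $x$ has squared distance $2-2\|x\|_\infty\le2(\|x\|_1-1)$ from the nearest signed coordinate vector. So $X$ lies within $2K^{-3}$ of a matrix whose columns are signed coordinate vectors. Their indices are distinct by orthogonality. They belong to $[r]$, because the bottom block of $X$ has norm at most $\beta\|Y\|+\|V\|<1/2$. After a signed permutation, $\|\Delta\|\le3K^{-3}$.

*Step 2: stationarity gives $\|\Delta\|\le\epsilon$.* Let $o$ be the norm of the off-diagonal part of the top block of $X$. The off-diagonal part of $Q$ has norm at most $2(o+\|V\|)$. We also have
$$
\operatorname{sym}(X^\top\Delta)=-\operatorname{sym}(X^{*\top}\Delta)=\tfrac12\Delta^\top\Delta . \tag{5.8}
$$
So the diagonal part of $Q-\mathrm{Id}$ has norm at most $\|\Delta\|^2/2\le\|\Delta\|/2$. Since $\|\Delta\|\le\|Q-\mathrm{Id}\|+\|V\|$, it follows that $\|\Delta\|\le4o+6\|V\|$. Using $o\le3K^{-3}$, we get
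$$
9K\|\Delta\|^2\le288Ko^2+648K\|V\|^2\le o/2+2\lambda\|V\|^2 . \tag{5.9}
$$

By (5.5)–(5.7), we have $\|\Lambda-2\lambda\,\mathrm{Id}\|_2\le2\lambda\|V\|^2+5K\le6K$. Together with (5.5) and (5.8), this gives
$$
\begin{aligned}
\langle X\Lambda-X^*\Lambda^*,\Delta\rangle&=\tfrac12\langle\Lambda+\Lambda^*,\Delta^\top\Delta\rangle\ge(2\lambda-4K)\|\Delta\|^2,\\
2\langle C\Delta,\Delta\rangle&\le2\lambda(\|\Delta\|^2-\|V\|^2)+4K\|\Delta\|^2 .
\end{aligned}
$$
Since $\|F\|_\infty\le1/2$ and $\Gamma(X^*,S^*)=\beta\zeta|w_k|$, we also have
$$
\langle S-S^*,\Delta\rangle\ge\Gamma(X,S^*)-\Gamma(X^*,S^*)\ge o/2-\epsilon^2 .
$$
Subtract the identity in (5.5) from (5.6), and take the inner product with $\Delta$. The last three estimates and (5.9) yield
$$
2\epsilon\|\Delta\|+\epsilon^2\ge o/2+2\lambda\|V\|^2-8K\|\Delta\|^2\ge K\|\Delta\|^2 .
$$
Hence $\|\Delta\|\le\epsilon$, and in particular $\|\widetilde Y-Y\|\le K^{-13}$.

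*Step 3: the subgradient forces exact zeros.* Put $H=\Lambda^*-\Lambda$ and $e=K^9\epsilon=\zeta/K$. Then
$$
\|S-S^*-X^*H\|=\|G+2C\Delta-\Delta\Lambda\|\le e . \tag{5.10}
$$
By step 2, we have $S=S^*$ on the top diagonal and on $\Omega$ in the bottom block. Thus $|H_{jj}|\le2e$, and the off-diagonal part $H'$ satisfies $\beta\|(YH')_\Omega\|_\infty\le2e$.

At the output positions, (5.10) gives
$$
S_\pm=\pm(1-\zeta)+\beta H_{2r}+e_\pm,\qquad|e_\pm|\le2e . \tag{5.11}
$$
Because $S_+\le1$ and $S_-\ge-1$, we obtain $\beta|H_{2r}|\le\zeta+2e\le2\zeta$. Lemma 8 now gives $\|H\|_\infty\le2K\zeta/\beta=2K^{-2}$. The rows of $X^*$ have norm at most one, so
$$
\|S-S^*\|_\infty\le2/K+e<1/2 .
$$

Wherever $|S^*_{ij}|\le1/2$, it follows that $|S_{ij}|<1$ and hence $X_{ij}=0$. This gives the claimed zeros. The top block is diagonal, so the columns of $\widetilde Y$ are orthogonal.

Finally, $S_+>0>S_-$ implies $\tilde y_+\ge0\ge\tilde y_-$. By (5.11), $S_+-S_-\le2-2\zeta+4e<2$. The two output entries therefore cannot both be nonzero. ∎

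### 5.4 Proofs of the complexity results

*Proof of Theorem 3.* Run Algorithm 2 with $\epsilon=1/T$ and $\delta=1$. By Lemma 2 and Theorem 2, it finds the support with polynomially many arithmetic operations and comparisons on rational data. Fact (F2) gives the upper bound.

Conversely, take the circuit from Lemma 7(1), with $k$ large enough that $2^{-k/2}\le k^{-46c_0}=\epsilon^2$. The three circuit operations are $1$-Lipschitz, so rounding errors accumulate at most linearly. Thus $w$, $Y$ and $B^*$ can be approximated to any inverse polynomial accuracy in polynomial time. This constructs the instance, and $T=k^{23c_0}$ has polynomial unary length.

Let $X$ be any admissible point. The circuit has a unique solution, so $\tilde w=w$ in Lemma 9. By Proposition 1 and (5.4), we have $\tilde y_+\ne0$ exactly when $w_k>0$. The program's output is therefore positive exactly when row $\mathsf o_+$ of $X$ has two nonzero entries. This test uses only the support and is unaffected by column permutations. ∎

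**Remark 3.** Apply the construction to a circuit that repeatedly squares $1/2$. By (5.4), every admissible point then has a nonzero entry of size $2^{-2^{\Omega(r)}}$. The doubly exponentially small scales that Algorithm 1 allows for do occur.

*Proof of Theorem 4.* Use the circuit from Lemma 7(2). By Proposition 1 and Lemma 9, the field generated by any admissible point contains a root of
$$
g(t)=2t^p-4t+1 .
$$
The reversed polynomial satisfies Eisenstein's criterion at $2$, so $g$ is irreducible. The signs of $g$ at $-2,0,1,2$ alternate, and $g'$ has two real zeros. Hence $g$ has exactly three real roots.

Let $\mathcal G$ be its Galois group, and let $\mathcal N$ be the normal subgroup generated by the $p$-cycles in $\mathcal G$. The group $\mathcal N$ is transitive of prime degree. Each nontrivial normal subgroup of $\mathcal N$ is therefore transitive. It contains one Sylow $p$-subgroup, hence all of them, and so equals $\mathcal N$. Thus $\mathcal N$ is simple.

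If $\mathcal N$ were cyclic, then $\mathcal G$ would act by affine maps of $\mathbb F_p$. No nonidentity element could then fix two roots. But complex conjugation fixes exactly three of the $p\ge5$ roots. So $\mathcal N$ is nonabelian and simple, and its order is divisible by $p$.

A computation of the stated kind stays in a tower of splitting fields. Each step of the tower has a Galois group that is solvable or has order prime to $p$. At each step, the Galois group of $g$ passes to a normal subgroup with a quotient of the same kind. The image of $\mathcal N$ in such a quotient is trivial, so $\mathcal N$ survives every step. Consequently $g$ stays irreducible, and the tower contains none of its roots. ∎

## 6 Conclusions

We have determined what it takes to pass from generalized to feasible $\epsilon$-stationarity for $\ell_1$-regularized problems on compact submanifolds. The exact support of an admissible point can be found without nondegeneracy assumptions, and locating that point to accuracy $\delta$ adds only a $\log\log(1/\delta)$ term to the operation count. For SPCA, the support problem is polynomial-time equivalent to PosSLP, and the point itself may have no closed form. Our rounding method uses the polyhedral structure of the $\ell_1$ norm. We do not know whether a similar result holds for the nuclear norm.

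## References

1. Z. Peng, W. Wu, J. Hu, K. Deng. Riemannian smoothing gradient type algorithms for nonsmooth optimization problem on compact Riemannian submanifold embedded in Euclidean space. arXiv:2212.03526.
2. I. T. Jolliffe, N. T. Trendafilov, M. Uddin. A modified principal component technique based on the LASSO. *J. Comput. Graph. Statist.* 12 (2003).
3. V. Ozoliņš, R. Lai, R. Caflisch, S. Osher. Compressed modes for variational problems in mathematics and physics. *Proc. Natl. Acad. Sci. USA* 110 (2013).
4. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML* (2020).
5. A. Böhm, S. J. Wright. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.* 188 (2021).
6. A. Beck, I. Rosset. A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds. *SIAM J. Optim.* 33 (2023).
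7. S. Chen, S. Ma, A. M.-C. So, T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.* 30 (2020).
8. Z. Wang, B. Liu, S. Chen, S. Ma, L. Xue, H. Zhao. A manifold proximal linear method for sparse spectral clustering with application to single-cell RNA sequencing data analysis. *INFORMS J. Optim.* 4 (2022).
9. W. Si, Z. Deng, W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.
10. D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178 (2019).
11. W. L. Hare, A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11 (2004).
12. F. Facchinei, A. Fischer, C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.* 9 (1998).
13. S. Chen, W. Huang. From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877.
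14. O. Shams Solari. Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates. arXiv:2610.25721.
15. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34 (1986).
16. S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74 (1996).
17. N. Yamashita, M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Suppl.* 15 (2001).
18. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38 (2009).
19. K. Etessami, A. Stewart, M. Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. *STOC* (2012).
20. S. P. Tarasov, M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156 (2008).
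21. L. Li, Y. Xia. The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429.
22. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346 (1988).
23. B. A. Curtis, B. L. Shader. Sign patterns of orthogonal matrices and the strong inner product property. arXiv:1907.09982.
24. C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3 (1988).
25. E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).
26. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20 (1980).
27. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer (2006).
28. Z. Wen, W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.* 142 (2013).
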